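# What Finite-Precision Message Passing Can Compute in the Presence of Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine what deterministic message-passing algorithms with a fixed finite message alphabet can compute on finite, connected, anonymous networks whose messages may be erased by an adversary. As in the min-sum algorithm, a node stores only the last message received on each link. When the messages start blank, a labeling of the nodes is computable in this way if and only if it is invariant under graph covers and computable in linear space. The messages converge under every sequence of erasures, and the limit is the right one whenever each link delivers infinitely often. For maximum a posteriori (MAP) estimation with potentials from a fixed finite set, we obtain a convergent and correct algorithm with messages of constant length. It finds an optimal assignment whenever any correct deterministic anonymous algorithm does, and in particular whenever the linear programming relaxation has a unique, integral optimum. Its running time is exponential in general, and a variant for binary submodular potentials is polynomial. In contrast, if the messages of such an algorithm converge from every initialization, then its estimates depend only on a bounded neighborhood, and it cannot be exact on all paths.

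## I. INTRODUCTION

The min-sum algorithm minimizes a sum of local potentials by passing messages along the edges of a graph. It asks very little of a node. Every node applies the same rule, needs no identifier or knowledge of the network, and remembers only the last message from each neighbor. The algorithm is exact on trees, but on graphs with cycles it may oscillate or return a poor assignment.

Much work has gone into variants that converge and that never certify a wrong assignment [2], [3], [4]. Their convergence proofs usually prescribe an update order. Ruozzi and Tatikonda [1] considered networks in which messages may be erased arbitrarily. By splitting each node into one copy per edge, they obtained a coordinate ascent scheme at the price of extra state in every node, and they asked whether the reweighted min-sum algorithm converges without this modification. They also noted that their scheme can stop short of the best lower bound, which is the value of the MAP linear program (LP).

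Graph covers show that a correct local algorithm can succeed only when this LP is tight [2]. Methods that reach the optimum of a convex program over lossy links, such as [5], do so in the limit and with real-valued messages. Since the MAP LP with three labels is as hard as a general LP [6], it is not evident that bounded precision could be enough.

In this work, we study all deterministic algorithms that share the austerity of min-sum and use a finite message alphabet, fixed independently of the network. We find that their power is decided by the initialization.

1. From blank messages, they compute exactly the labelings that are invariant under graph covers and computable in linear space (Theorem IV.4). Convergence holds under arbitrary erasures, and correctness holds if every link delivers infinitely often. Reliable links and a bounded amount of extra memory per link would add nothing.
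2. In particular, for potentials from a fixed finite set, one such algorithm attains the limit that graph covers impose on MAP estimation (Theorem V.2). It has no extra state and no suboptimal stopping points.
3. If the messages must converge from every initialization, a goal raised in [2], then only bounded neighborhoods can influence the estimates (Theorem VI.2).

These are statements about what is possible. Our alphabets are large, our messages are not min-marginals, and the general MAP algorithm takes exponential time. We do not decide whether the reweighted min-sum rule itself converges under erasures.

The use of covers in anonymous networks goes back to Angluin [7]. Algorithms that compute a quotient of the network are known [8], [9], as are connections between anonymous algorithms and LP relaxations [10], but they use memory that grows with the network. For bounded memory, Hendrickx, Olshevsky, and Tsitsiklis [11] showed that linear threshold functions of the input frequencies can be computed, and that other functions of the frequencies can be approximated. Czerner et al. [12] obtained related bounds for deterministic bounded-degree networks without port numbers. Our theorem identifies the exact class for port-numbered networks, including labelings that depend on the graph.

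We use several familiar tools: node splitting and the bipartite 2-cover from [1], local synchronizers [13], the merging of trees [14], [15], and the use of a tree as a machine tape [16]. The central step is to let every tree announce each symbol that it reads, and to resolve any disagreement by a merge. Once the merges stop, the trees are forced to be synchronized copies of one quotient of the network. This is verified without any node ever holding a name or a counter of unbounded size.

## II. PRELIMINARIES

A *network* $G$ consists of a finite set of ports, partitioned into nonempty ordered lists called nodes, together with an involution $a\mapsto\bar a$ that links the ports. Each port has a label $\lambda_a$ from a fixed finite set $\Lambda$. We write $i(a)$ for the node of $a$, and $n$ for the number of ports. The degree of a node is its number of ports.

Networks are always connected. We allow loops, parallel edges, and ports with $\bar a=a$, because these arise in quotients. A network without them is *simple*.

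For MAP estimation, $\mathcal X$ is a finite set, $\Lambda$ is a finite set of functions $\mathcal X\times\mathcal X\to\mathbb Z$, and the objective is

$$f_G(x)=\sum_a\lambda_a\big(x_{i(a)},x_{i(\bar a)}\big).$$

The usual form $\sum_i\phi_i+\sum_{ij}\psi_{ij}$ is obtained by assigning $\psi_{ij}$ to one port of its edge and adding $\phi_i$ to the first port of $i$.

### A. Algorithms and Erasures

**Definition II.1.** An *algorithm* has a finite alphabet $\Sigma$ containing a blank symbol. Each port $a$ holds the last message $m_a\in\Sigma$ received through it. From the ordered list of labels and messages at its ports, a node computes an outgoing message $T_a(m)\in\Sigma$ for each of its ports $a$, and an estimate in a fixed finite set. All nodes use the same rule, which is computable in space linear in the degree.

In round $t$, an adversary chooses the set $D_t$ of ports that receive a message, and

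$$m_a^t=\begin{cases}T_{\bar a}(m^{t-1}) & a\in D_t,\\ m_a^{t-1} & a\notin D_t.\end{cases}$$

The two directions of an edge may succeed or fail separately, and nobody is told which messages were lost.

An *epoch* is an interval of rounds in which every port receives at least once. The erasures are *fair* if every port receives infinitely often. A run *converges* if $m^t$ is eventually constant. Under fair erasures, the limit is then a fixed point: $m_a=T_{\bar a}(m)$ for all $a$.

A Turing machine uses *linear space* if it has $O(n)$ bits of work space. The network is given on a read-only tape that lists, for each port $a$, its label, its predecessor and successor in its node, and $\bar a$.

### B. Graph Covers

**Definition II.2.** A *covering map* $h:G\to B$ sends ports to ports, preserves labels, commutes with $a\mapsto\bar a$, and maps each node bijectively and in order onto a node. We call $G$ a cover of $B$, and $B$ a quotient of $G$.

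By connectivity, every port of $B$ has the same number $k$ of preimages, and we call $G$ a $k$-cover. Messages and node labelings on $B$ lift to $G$ by composition with $h$. By induction on the rounds, an erasure-free run on $B$ lifts to an erasure-free run on $G$. This remains true if nodes have unlimited memory and send arbitrary messages.

**Lemma II.3.** *Every network has a simple bipartite cover.*

*Proof:* Take two copies of each node and link $(a,s)$ to $(\bar a,s+1)$ for $s\in\mathbb Z_2$. The result is bipartite. Let $E$ be its edge set. Now take a copy of each node for every $z\in\mathbb Z_2^E$, and link $(a,z)$ to $(\bar a,z+e_a)$, where $e_a$ is the indicator vector of the edge of $a$. This separates parallel edges. Any component is the required cover. ∎

## III. MESSAGE PASSING WITH ERASURES

We first show that messages alone can stand in for both node memory and reliable links. As in [1], we split each node into a line of copies, one per port, which we call *cells*. The cell $a$ has a neighbor in each of up to three *directions*: its predecessor in its node, its successor in its node, and $\bar a$.

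A *cell automaton* has a finite set of states, and all cells start in the same state at time $0$. The state $q_a^{t+1}$ is a fixed function of $\lambda_a$, $q_a^t$, and the states at time $t$ of the neighbors of $a$. The automaton *settles at time* $t^*$ if $t^*\ge1$ is the first time with $q^{t^*}=q^{t^*-1}$. The output of a node is a fixed function of the state of its first cell.

We prepend three new dummy states, which every cell passes through at times $-3,-2,-1$. Put $\chi_a(t)=1$ if $q_a^t\ne q_a^{t-1}$, and $\chi_a(t)=0$ otherwise. Then $\chi_a(t^*)=0$ for all $a$, while for each $0\le t<t^*$ some cell has $\chi_a(t)=1$. The *window* of $a$ at time $t$ is

$$W_a(t)=\big(t \bmod 8,\ q_a^{t-3},\ q_a^{t-2},\ q_a^{t-1},\ q_a^{t}\big).$$

Each message will contain a window of the sender and an echo of a window of the receiver:

$$m_a=\big(W_{\bar a}(\tau_a),\ W_a(\sigma_a)\big).\tag{1}$$

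The blank message is the one with $\tau_a=\sigma_a=0$, which is the same at all ports. The integers $\tau_a$ and $\sigma_a$ are used in the analysis, and only their residues are stored. Algorithm 1 gives the update rule. On inputs that do not arise from blank messages, it may be defined arbitrarily.

---

**Algorithm 1** Update at node $i$

1: Let $\theta_i=\min_{a\in i}\tau_a$ and

$$t_i=\min\Big\{\theta_i+1,\ \max_{a\in i}\big(\tau_a+\chi_{\bar a}(\tau_a)\big)\Big\}.$$

2: Recompute the states of the cells of $i$ at times $\theta_i$ and $\theta_i+1$.

3: Through each port $a\in i$, send $\big(W_a(t_i),\,W_{\bar a}(\tau_a)\big)$.

4: Use the output of $i$ at time $t_i$ as the estimate.

---

**Theorem III.1.** *Suppose that the cell automaton settles on $G$ at time $t^*$. From blank messages, Algorithm 1 is well defined and converges under every sequence of erasures. Under fair erasures, it converges within $2nt^*+1$ epochs, and its final estimates are the final outputs of the automaton.*

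*Proof:* We show by induction on the rounds that (1) holds, that the $\tau_a$ and $\sigma_a$ do not decrease, and that

$$\sigma_a\le\tau_{\bar a}\le t_{i(a)},\qquad \tau_a\le\sigma_a+1.\tag{2}$$

These statements hold initially.

Suppose that they hold now, and write $\theta=\theta_i$. We have $t_i\in\{\theta,\theta+1\}$, so (2) gives, for $a\in i$,

$$\theta\le\tau_a\le\theta+2,\qquad \theta-1\le\sigma_a\le t_i\le\theta+1.$$

All time stamps at $i$ therefore lie among four consecutive integers, and their residues determine their differences. The bit $\chi_{\bar a}(\tau_a)$ can be read from $m_a$. Hence line 1 can be carried out modulo 8.

Each echo $W_a(\sigma_a)$ contains $q_a^{\theta-1}$. Each window $W_{\bar a}(\tau_a)$ contains $q_{\bar a}^{\theta-1}$ and $q_{\bar a}^{\theta}$. These are all that is needed for line 2. The entries of $W_a(t_i)$ up to time $\sigma_a$ appear in the echo, and the later ones were computed in line 2. Thus line 3 can be carried out, and (1) is preserved.

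A delivery at $a$ from the node $j=i(\bar a)$ replaces $(\tau_a,\sigma_a)$ by the previous values of $(t_j,\tau_{\bar a})$. By (2), neither stamp decreases. The map $t\mapsto t+\chi_b(t)$ is nondecreasing for each cell $b$, so no $t_i$ decreases either. This preserves the first part of (2), whether or not $\bar a$ receives in the same round. The second part follows from $t_j\le\theta_j+1\le\tau_{\bar a}+1$. This completes the induction.

Since $\chi_b(t^*)=0$ for all $b$, no stamp ever exceeds $t^*$. Each message therefore changes at most $2t^*$ times, whatever the erasures. An epoch with no change begins at a fixed point, which gives the bound on the number of epochs.

At this fixed point, $\tau_a=t_{i(\bar a)}$ for all $a$. Let $t=\min_i t_i$. If the $t_i$ are not all equal, then some node with $t_i=t$ has a neighbor with a larger value, and line 1 gives $t_i\ge t+1$. If they all equal $t<t^*$, then $\chi_b(t)=1$ for some $b$, and line 1 gives $t_{i(\bar b)}=t+1$. Both cases are contradictory, so $t_i=t^*$ for every $i$. ∎

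The alphabet depends only on the automaton. In particular, it does not depend on the degrees.

## IV. COMPUTATION ON A QUOTIENT

By Theorem III.1, it is enough to design a cell automaton that settles. One cell has very little memory, so the cells will pool their memory along trees.

### A. Forest Programs

Let each cell hold a *record* from a finite set. One field of the record is a pointer, which is either empty or the direction of a parent. When the pointers contain no directed cycle, they define a spanning forest of rooted trees of cells.

A *forest program* is a rule that computes new records for the cells of one tree. It may use the shape and labels of the tree, its records, and the records of all neighbors of its cells. We require that a finite-state token can carry out the rule in a bounded number of traversals of the tree, using bounded scratch space at each cell.

Initially, every cell is a root and holds the same blank record. *Step* $k$ applies the rule to all trees at once, turning the records $r^k$ into $r^{k+1}$. Large trees need more time per step than small ones, and the next lemma accounts for this.

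**Lemma IV.1.** *For every forest program there is a cell automaton with the following property. If the pointers on $G$ always form a forest, and $K\ge1$ is the first index with $r^K=r^{K-1}$, then the automaton settles within $O(n^2K)$ time steps with each cell holding its record $r^K$.*

*Proof:* Each cell stores a clock $k$ modulo 3, its records $r^k$ and $r^{k-1}$, two bits, and scratch space. Here $r^{-1}$ is a dummy record different from the blank one. The clocks of neighboring cells will differ by at most one, so their residues suffice to compare them.

A cell with clock $k$ is *ready* if no neighbor has clock $k-1$. It can then read the records $r^k$ of all its neighbors, and so it knows its children at step $k$. A ready cell is *eager* if its records $r^k$ and $r^{k-1}$ differ, or if a neighbor has clock $k+1$. A cell with clock $k$ obeys the following rules.

1. If it is ready, it sets its first bit once all of its children have clock $k$ and have set their first bits.
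2. If it is ready, it sets its second bit once it is eager or has a child with clock $k$ whose second bit is set.
3. If it is a root and both bits are set, it starts the token, once. The token writes the records $r^{k+1}$ into the scratch space of the tree and returns. The root then advances.
4. If it is not a root, it advances when its parent has clock $k+1$.

To advance, a cell increments its clock, shifts its records, and clears its bits and scratch space.

A cell advances only after every cell of its tree has become ready. This maintains the bound on neighboring clocks. It also ensures that a ready or eager cell stays so until it advances, and that the token reads the correct records $r^k$. By induction, every stored record agrees with the forest program.

No clock reaches $K+1$. Indeed, the first tree to advance from $K$ would need an eager cell, and since $r^K=r^{K-1}$, that cell would need a neighbor already at $K+1$.

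Suppose that the smallest clock is $k<K$. All cells with clock $k$ are ready, and one of them is eager. This follows from connectivity if some clock is larger, and from $r^k\ne r^{k-1}$ otherwise. Consider the tree of this cell at step $k$. If its root has advanced, then rule 4 advances another cell immediately. If not, then all of its cells have clock $k$, and rules 1–3 advance the root within $O(n)$ time steps.

There are $nK$ advances in all. After the last one, the first bits are set within $O(n)$ time steps, and nothing else changes. ∎

### B. Merging on Disagreement

Each tree will run a machine with a finite-state *head*. Besides its pointer, a record contains a flag, a *signal*, and machine data. The machine data consist of a work symbol, a mark bit, an output symbol, and the state of the head if the head is at that cell.

In one instruction, the head makes an *observation* at its cell. The observation consists of the label, the directions in which neighbors exist, the directions of the parent and children, the work symbol, and the mark bits of the cell and of its neighbors. Those neighbors may belong to other trees. From its state and this observation, the head rewrites the machine data at its cell, changes state, and possibly moves along a tree edge. It has a halting state, different from its initial state.

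A signal is either an observation or the special symbol START. We fix any total order on this finite set, and write $s(S)$ for the largest signal in a tree $S$. Blank records are flagged. The forest program is Algorithm 2, in which each tree performs exactly one of the three actions.

---

**Algorithm 2** One step of a tree $S$

1: *Join.* If some cell $a\in S$ has a neighbor $b$ whose signal exceeds $s(S)$, take the first such pair in depth-first order. Reverse the pointers between the root and $a$, point $a$ to $b$, and flag $a$.

2: *Restart.* Otherwise, if $S$ contains a flagged cell, clear its flags and machine data, put the head at the root in its initial state, and set every signal in $S$ to START.

3: *Run.* Otherwise, if the head has not halted, execute one instruction and set every signal in $S$ to the observation that was made. If the head has halted, change nothing.

---

Each action takes a bounded number of traversals. A tree produced by a join contains a flag. Consequently, a tree without flags has exactly one head and the same signal at all of its cells.

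**Lemma IV.2.** *The pointers always form a forest, and at most $n-1$ steps contain a join. Moreover, suppose that $k=0$ or that step $k-1$ contains a join, and that steps $k,\dots,k+l+1$ contain none, where $l\ge0$. Then all trees restart in step $k$, and their heads make identical observations and moves in steps $k+1,\dots,k+l$.*

*Proof:* If $S$ joins a cell of $S'$, then $s(S')>s(S)$. The joins of one step therefore form no cycle. Trees never split, and each join reduces their number, which proves the first statement.

After a step with no join, the signal is constant on every tree. If the following step also has no join, then these signals are all equal. Otherwise, by connectivity, two neighboring cells would have different signals, and the tree with the smaller one would join.

At step $k$, some tree contains a flag, so it restarts and takes the signal START. A tree that runs in step $k$ has a signal other than START afterwards, even if it has already halted. Since step $k+1$ has no join, every tree must have restarted in step $k$.

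The same reasoning shows that the observations made in each of steps $k+1,\dots,k+l$ are equal. The heads start in the same state, so they make the same moves. ∎

We can now run any linear-space computation on a quotient of the network.

**Theorem IV.3.** *Let $M$ be a linear-space Turing machine that, given any network, labels its nodes with symbols from a fixed finite set. There is an algorithm with the following property. For every network $G$, there is a covering map $h:G\to B$ such that, from blank messages,*

1. *the algorithm converges under every sequence of erasures, and*
2. *under fair erasures, its final estimates are the lift of $M(B)$.*

*If $M$ runs in polynomial time, then the algorithm converges within polynomially many epochs.*

*Proof:* We give the head a program with three stages.

In the first stage, it traverses its tree. In the second, it takes each cell of the tree in depth-first order, marks it, traverses the whole tree, and removes the mark. The mark itself records how far this stage has progressed, so finitely many head states suffice. These two stages take $O(n^2)$ instructions.

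Consider a step $k$ as in Lemma IV.2, and suppose that no join occurs through the step after some head completes the second stage. By the lemma, all heads make the same observations throughout both stages.

The first stage shows that all trees are isomorphic as rooted trees. The isomorphisms preserve the labels, the directions of the tree edges, and the directions in which neighbors exist. Let $h(a)$ be the position of the cell $a$ in this common tree.

In the second stage, all trees mark the same position $u$ at the same time. The observation at position $v$ then says, for each direction, whether the neighbor in that direction has position $u$. This observation is the same in every tree. As $u$ ranges over all positions, it follows that the positions of the predecessor of $a$, the successor of $a$, and $\bar a$ depend only on $h(a)$.

The set of positions thus inherits labels, an involution, and mutually inverse predecessor and successor maps. Two different cells of one node have different positions, because the position determines the number of predecessors. Hence the positions form a network $B$, and $h:G\to B$ is a covering map.

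At this point the records are constant on the fibers of $h$. They remain so, because corresponding cells of different trees see identical neighbors. All signals agree from now on, and no further join occurs.

In the third stage, the head simulates $M$ on $B$, whose ports it numbers in depth-first order. It lays out the work tape of $M$ along this order, using a constant number of bits per cell. It does not store the description of $B$. Instead, it converts between cells and their numbers by counting, and it finds the number of a neighbor by marking the candidates in turn. Any bit of the description is recomputed in this way in logarithmic space and polynomial time. When $M$ stops, the head writes at each cell the symbol assigned to its node, and halts. We complete the instruction table arbitrarily for situations that occur only before the final restart.

We have shown that after the start, and after each join, either another join occurs within $O(n^2)$ steps or none ever does. By Lemma IV.2, the forest becomes final within $O(n^3)$ steps. The heads then halt together, the output symbols are the lift of $M(B)$, and the records stop changing. Lemma IV.1 and Theorem III.1 turn this forest program into the required algorithm. Each simulation has polynomial overhead. ∎

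### C. The Characterization

Let $\Phi$ assign to each network a labeling of its nodes by symbols from a fixed finite set. We call $\Phi$ *cover invariant* if $\Phi(G)$ is the lift of $\Phi(B)$ for every covering map $G\to B$.

For comparison, an *algorithm with memory* is as in Definition II.1, except that a node of degree $d$ also keeps $O(d)$ bits. These bits are initially blank, and the node may read and rewrite them in every round.

**Theorem IV.4.** *The following are equivalent.*

1. *$\Phi$ is cover invariant and computable in linear space.*
2. *Some algorithm, started from blank messages, converges on every network under every sequence of erasures, and its final estimates are $\Phi(G)$ whenever the erasures are fair.*
3. *Some algorithm with memory, started from blank messages and run without erasures, has estimates that eventually equal $\Phi(G)$ on every network $G$.*

*Proof:* Theorem IV.3 shows that 1 implies 2, and 2 clearly implies 3.

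Assume 3. Runs lift along covering maps, so $\Phi$ is cover invariant. The global state has $O(n)$ bits, so the run enters a cycle within $2^{O(n)}$ rounds. The estimates equal $\Phi(G)$ everywhere on that cycle. A Turing machine can simulate this many rounds, and count them, in linear space. ∎

For example, bounded memory is enough to decide whether the fraction of nodes with a given input exceeds $1/\sqrt2$. This fraction is unchanged by covers, and the comparison is computable in linear space.

## V. CONVERGENT AND CORRECT MAP ESTIMATION

The MAP LP has a probability vector $\mu_i$ on $\mathcal X$ for each node and a probability vector $\mu_a$ on $\mathcal X^2$ for each port. It is

$$\mathrm{LP}(G)=\min\sum_a\sum_{x,y}\lambda_a(x,y)\,\mu_a(x,y)$$

subject to $\sum_y\mu_a(x,y)=\mu_{i(a)}(x)$ and $\mu_{\bar a}(y,x)=\mu_a(x,y)$. Every assignment gives a feasible point, so $\mathrm{LP}(G)\le\min_x f_G(x)$. The following relationship with covers is standard [2], and we include the short proof.

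**Lemma V.1.** *If $G$ is a $k$-cover of $B$, then $\mathrm{LP}(G)=k\,\mathrm{LP}(B)$. If the lift of an assignment $x$ minimizes $f_H$ on every cover $H$ of $G$, then $f_G(x)=\mathrm{LP}(G)$.*

*Proof:* Lifting a feasible point multiplies its value by $k$. Averaging a feasible point over the fibers divides its value by $k$. This proves the first claim.

For the second, Lemma II.3 and the first claim allow us to assume that $G$ is simple. Take a rational optimum $\mu$ with common denominator $k$. Make $k$ copies of each node $i$, and assign the value $y$ to $k\mu_i(y)$ of them. Across each edge, match the copies according to $k\mu_a$. The resulting assignment has cost $k\,\mathrm{LP}(G)$. Some component $H$ is therefore a $k'$-cover with an assignment of cost at most $k'\mathrm{LP}(G)$. The lift of $x$ to $H$ costs $k'f_G(x)$, so $f_G(x)\le\mathrm{LP}(G)$. ∎

We allow estimates in $\mathcal X\cup\{?\}$. An algorithm *succeeds* on $G$ if all of its estimates eventually take constant values in $\mathcal X$. It is *correct* if, on every network on which it succeeds, these values minimize $f_G$.

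We will compare our algorithm with every *unrestricted algorithm*. By this we mean any deterministic rule, the same at all nodes and for all networks, that runs from blank messages without erasures and may use arbitrary messages and unlimited memory.

We also recall that $\Lambda$ has *symmetric fractional polymorphisms* if, for every $k$, there is a random symmetric map $g:\mathcal X^k\to\mathcal X$ such that

$$\mathbb E\,\lambda\big(g(x_1,\dots,x_k),\,g(y_1,\dots,y_k)\big)\le\frac1k\sum_{l=1}^k\lambda(x_l,y_l)\tag{3}$$

for all $\lambda\in\Lambda$ and all arguments. If a finite set of rational-valued functions lacks this property, then minimizing sums of its members is NP-hard [17], [18].

**Theorem V.2.** *For each finite $\mathcal X$ and $\Lambda$, there is an algorithm that, from blank messages, converges on every network under every sequence of erasures. Under fair erasures it is correct, and it succeeds on $G$ in each of the following cases.*

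1. *Some correct unrestricted algorithm succeeds on $G$.*
2. *The MAP LP of $G$ has a unique optimum, and this optimum is integral.*
3. *$\Lambda$ has symmetric fractional polymorphisms.*

*Proof:* Let $M(B)$ be the first assignment $x$ with $f_B(x)=\mathrm{LP}(B)$, if there is one. Otherwise, let $M$ label every node with "?".

We check that $M$ needs only linear space. Write the LP as $A\mu=b$, $\mu\ge0$, with $O(n)$ rows and columns and bounded integer entries. Every vertex is obtained by choosing an invertible square submatrix $A_{IJ}$, solving $A_{IJ}\mu_J=b_I$, and setting the other coordinates to zero. The machine enumerates $x$, $I$, and $J$, which take $O(n)$ bits.

For each choice, it tests whether the resulting point is feasible and has value less than $f_B(x)$. By Cramer's rule, this requires only determinants, sums, products, and comparisons of integers. These can be computed in $O(\log^2n)$ space [19], [20], with intermediate bits recomputed on demand. The vertex itself is never stored.

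Apply Theorem IV.3, and let $h:G\to B$ be its covering map. If $f_B(x)=\mathrm{LP}(B)$, then Lemma V.1 shows that the lift of $x$ has cost $\mathrm{LP}(G)$, so it minimizes $f_G$. Hence the algorithm is correct. It remains to show in each case that such an $x$ exists.

In case 1, the run of the unrestricted algorithm on $G$ is the lift of its run on $B$. Its answer is therefore the lift of an assignment $x$ on $B$. On every cover of $G$, it returns the lift of the same answer, which must be optimal by correctness. Both parts of Lemma V.1 now give $f_B(x)=\mathrm{LP}(B)$.

In case 2, any LP optimum on $B$ lifts to the unique optimum on $G$, and is therefore integral.

In case 3, take an LP optimum $\mu$ on $B$ with common denominator $k$. Let $x_i$ be the value of $g$ on the multiset in which each $y\in\mathcal X$ appears $k\mu_i(y)$ times. For each port $a$, apply (3) to the $k$ pairs specified by $k\mu_a$. Summing over ports gives $\mathbb E f_B(x)\le\mathrm{LP}(B)$, so some outcome attains the LP value. ∎

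By case 3, every finite set of pairwise potentials either defines an NP-hard problem or is solved exactly, on all networks and under all fair erasures, with messages of constant length.

For binary submodular potentials, Tarlow et al. [21] obtained a polynomial-time max-product algorithm by scheduling its updates along augmenting paths. We obtain a polynomial bound with the schedule left to the adversary.

**Corollary V.3.** *If $\mathcal X=\{0,1\}$ and every member of $\Lambda$ is submodular, then some algorithm, started from blank messages, finds a minimizer of $f_G$ within polynomially many epochs under all fair erasures.*

*Proof:* A uniformly random order statistic satisfies (3). Hence every minimizer of $f_B$ attains $\mathrm{LP}(B)$ and lifts to a minimizer of $f_G$.

Minimizing $f_B$ is a minimum cut problem with $O(n)$ arcs of bounded integer capacity. The augmenting path method needs $O(n)$ augmentations, and it uses a bounded number of bits per arc for the flow and the search. It therefore runs in polynomial time and linear space. Apply Theorem IV.3. ∎

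## VI. ARBITRARY INITIAL MESSAGES

The preceding algorithms rely on their blank start. We now show that this is unavoidable, even without erasures.

The first step uses the observation of [1] that a synchronous run on a bipartite graph consists of two independent alternating runs. Dolev et al. [22] proved a related statement for stateless protocols under asynchronous schedules.

**Lemma VI.1.** *Suppose that an algorithm converges without erasures from every initial vector on every simple network of degree at most $\Delta$. Then it has at most one fixed point on each network of degree at most $\Delta$.*

*Proof:* Lift two fixed points $m$ and $m'$ to a simple bipartite cover. Give the nodes on one side their messages from $m$, and those on the other side their messages from $m'$. Each round exchanges the two roles. The run converges only if $m=m'$. ∎

The *view of depth $R$* of a node is the ball of radius $R$ in its computation tree, that is, in the tree of nonbacktracking walks that start at the node. It includes the ordered, labeled ports of all nodes in the ball and the links between them.

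**Theorem VI.2.** *Let $2\le\Delta\le\infty$, and suppose that an algorithm with alphabet $\Sigma$ satisfies the hypothesis of Lemma VI.1. Then it has a unique fixed point on each network of degree at most $\Delta$. The estimate of a node at this fixed point is a function of its view of depth $R=|\Sigma|^4$.*

*Conversely, for finite $\Delta$, every function of the view of a fixed depth is computed by an algorithm that converges from every initial vector under all fair erasures.*

*Proof:* We first consider trees, which have unique fixed points by the hypothesis and Lemma VI.1.

Let $v_0,\dots,v_{R+1}$ be a path in a tree $G$. Form $G'$ by replacing the branch beyond $v_R$ that contains $v_{R+1}$ with any other finite tree. Let $m$ and $m'$ be the two fixed points. For $0\le k\le R$, let $s_k,s_k'\in\Sigma^2$ be the outward and inward messages on the edge that leaves $v_k$ along the path.

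Suppose that $s_k\ne s'_k$ for every $k$. There are $R+1$ such edges, so $(s_k,s'_k)=(s_l,s'_l)$ for some $k<l$. Keep the nodes $v_{k+1},\dots,v_l$ with their side branches, and link the outward port of $v_l$ to the inward port of $v_{k+1}$. Both $m$ and $m'$ restrict to fixed points of this network. They differ on the new link, which contradicts Lemma VI.1.

Hence $s_k=s'_k$ for some $k$. Using $m'$ on the side of that edge containing $v_0$, and $m$ on the other side, gives a fixed point of $G$. By uniqueness, $m$ and $m'$ agree on all edges at $v_0$. Replacing branches one at a time, we conclude that on trees the messages into and out of a node depend only on its view of depth $R$.

Now let $G$ be any network. For each node $v$, truncate its computation tree at depth $R+1$, and attach a node of degree one to each unlinked port. Assign to $v$ the incoming and outgoing messages at the root in the fixed point of this tree. Each neighbor of the root has the same view of depth $R$ as the corresponding neighbor of $v$. The assignments therefore agree at the two ends of every link, and they form a fixed point of $G$. It is the only one by Lemma VI.1, and it depends on the views as claimed.

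The converse is the standard conversion of a local algorithm into a self-stabilizing one [23]. Through each port, a node sends the index of that port and its own view of the required depth, assembled from truncations of the views it last received. There are finitely many such messages. By induction, after $k$ epochs all stored views are correct to depth $k-1$ and remain so. ∎

**Corollary VI.3.** *Suppose that $\Lambda$ contains the three binary potentials used below. An algorithm with $b$-bit messages that converges without erasures from every initial vector, on all paths and cycles, fails to find the unique MAP assignment of some path with $2^{4b}+2$ nodes.*

*Proof:* Let $\mathcal X=\{-1,1\}$, and label every port of the path with $\mathbf 1[x\ne y]$. At one end, add either $\mathbf 1[x\ne1]$ or $\mathbf 1[x\ne-1]$. The unique minimizers of these two models disagree at every node. The node at the other end has the same view of depth $2^{4b}$ in both, so it has the same final estimate by Theorem VI.2 with $\Delta=2$. ∎

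The logarithmic relation between message length and distance is sharp. For bounded degree, normalized min-sum messages take finitely many values. Attach to each message a height, equal to one plus the largest height among the sender's other incoming messages, and equal to one at a leaf. Replace any message of height greater than $D$ by a null message of infinite height.

By induction on $k\le D$, after $k$ epochs a message has height at most $k$ exactly when the branch behind it is a finite tree of height at most $k$, and it is then the exact min-sum message. Thus $\log_2D+O(1)$ bits give convergence from every initialization under fair erasures, together with exact min-marginals on all trees of diameter at most $D$.

## VII. CONCLUSION

With blank initial messages, finite precision, fair erasures, and the absence of node memory impose no limit on anonymous message passing beyond graph covers and linear space. With arbitrary initial messages, convergence at finite precision forces a bounded horizon.

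Two questions remain. We do not know whether Theorem V.2 can be achieved in polynomially many epochs with a fixed alphabet. We also do not know the exact power of algorithms that have bounded node memory and must converge from arbitrary initial states.
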